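# Can Networks of Conventional Computers Outrun Hopfield Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hopfield network with $n$ neurons, bounded degree and bounded integer weights reaches a stable state in $O(n)$ steps. It is shown that replacing every neuron by a polynomial-time computer, communicating over the same connections, does not reduce this to $O(n^{1-\varepsilon})$ rounds for any $\varepsilon>0$, unless NP = RP. The bound holds even for locally optimal cuts of unweighted graphs of a sufficiently large constant degree. Its hypothesis is necessary: if NP = RP, or if local computation is unlimited, a randomized algorithm solves networks of degree $\Delta$ with bounded integer weights and biases in $O(\min\{\Delta\log^3 n,\sqrt n\log^2 n\})$ rounds. This matches a known lower bound up to logarithmic factors. On planar networks of bounded degree and bounded integer weights and biases, randomized polynomial-time computers need only $O(\log^3 n)$ rounds, with no hypothesis. A similar dichotomy is proved for repairing a stable state after a weight changes.

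## 1 Introduction

Would a Hopfield network find a stable state sooner if its neurons were computers? Parberry and Tseng [17] asked whether the best way to find a stable state is to imitate the network. Their answer depends on the interconnection graph: they obtain an exponential advantage over imitation for planar networks, and offer PLS-completeness as evidence against one in general. PLS-completeness (see also Schäffer and Yannakakis [19]) relies on very large weights, however, and it compares a parallel device with a single sequential machine. We keep the weights small and give both sides the same wiring. Each neuron is replaced by a conventional computer, which may send its neighbors arbitrarily long messages, and we count rounds of communication.

This is the LOCAL model of distributed computing (Linial [13]), with local computation restricted to polynomial time. The following is known about the simplest stable state problem, that of finding a locally optimal cut in an unweighted graph of degree $\Delta$. For constant $\Delta$, imitation takes $\Theta(n)$ rounds in the worst case. With unlimited local computation, Balliu et al. [3] give a randomized algorithm that takes $O(\Delta^2\log^6 n)$ rounds. They also prove a lower bound of $\Omega(\min\{\Delta,\sqrt n\})$, and leave the gap open. For constant degree their algorithm is exponentially faster than imitation, which suggests that neurons are simply too weak to make good use of their connections.

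We show that this advantage depends on solving NP-hard problems. For a sufficiently large constant degree, polynomial-time computers can save a polynomial factor over imitation *if and only if* NP = RP. Under the randomized exponential time hypothesis they cannot even save a certain power of $\log n$. Thus the problem takes linear time on one computer, and polylogarithmically many rounds on unlimited computers, but if NP ≠ RP no algorithm is economical in both resources. Limits on local computation have been studied for distributed decision problems (Aldema Tshuva and Oshman [1], Feuilloley, Paul, and Paz [9]), and Cruciani et al. [7] construct a labeling problem that separates computable from uncomputable algorithms. We know of no earlier separation of the present kind for a natural locally checkable problem.

We also close the gap left in [3], up to logarithmic factors, and show that polynomial-time computers do gain exponentially on planar networks of bounded degree and weights. Finally, we consider networks that change over time. Imitation maintains a locally optimal cut of a bounded-degree graph in constant amortized time per update. We prove that, unless NP = RP, no polynomial-time algorithm keeps the expected cost of every update down to $O(n^{1-\varepsilon})$. For comparison, maximal independent sets can require linear work on a single update, but admit polylogarithmic expected time on each (see the survey in [5]).

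The rest of the paper has three main sections. Section 2 gives definitions and the two complexity results that we use. Section 3 contains the algorithms. Section 4 contains the lower bounds, which rest on a lemma that turns a ground state of one network into the only stable state of another.

## 2 Background

The three subsections below cover Hopfield networks, networks of computers, and NP-hardness.

### 2.1 Hopfield Networks

A *Hopfield network* [11] is a simple graph on a set $V$ of $n$ neurons, with a nonzero integer weight $w_{uv}$ on each edge and an integer bias $h_v$ on each neuron. We put $w_{uv}=0$ for nonadjacent pairs. For a state $x\in\{-1,1\}^V$, the *field* at $v$ and the *energy* are

$$f_v(x)=h_v+\sum_u w_{uv}x_u,\qquad H(x)=-\sum_v h_vx_v-\sum_{\{u,v\}}w_{uv}x_ux_v .$$

Neuron $v$ is *unstable* if $x_vf_v(x)<0$, and a state is *stable* if no neuron is unstable. When all weights are $-1$ and all biases are $0$, the stable states are the *locally optimal cuts* of the graph. We write $d(x,y)$ for Hamming distance.

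The *load* of $v$ is $c_v=\max\{1,|h_v|+\sum_u|w_{uv}|\}$, and the load of the network is $c=\max_v c_v$. Bounded load means bounded degree, weights and biases. Flipping $v$ changes the energy by at most $2c_v$, and lowers it by at least 2 if $v$ is unstable. Since $|H|\le cn$, the network converges after at most $cn$ flips.

Linear time can be needed even on a path. Use weights 1, and bias 2 at the first neuron, 0 at the last, and 1 elsewhere. From the state with all entries $-1$, exactly one neuron is unstable at each of $n$ successive steps.

### 2.2 Networks of Conventional Computers

A *distributed algorithm* places a randomized processor at each neuron. The processor knows $n$, a degree bound $\Delta$, a unique identifier of $O(\log n)$ bits, its bias, and its incident weights. In each round it computes and exchanges messages of any length with its neighbors. At the end it outputs the state of its neuron. The algorithm is *efficient* if every processor runs in time polynomial in $n$.

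After $r$ rounds, the joint distribution of the outputs on a set of neurons depends only on the inputs within distance $r$ of that set. For bounded load, imitation is an efficient algorithm with $O(n)$ rounds: repeatedly flip every unstable neuron that has no unstable neighbor with a smaller identifier.

### 2.3 NP-hardness

**Theorem 2.1** (Valiant and Vazirani [20]). *There is a randomized polynomial-time transformation of Boolean formulas that preserves unsatisfiability, and turns a satisfiable formula on $k$ variables into one with exactly one satisfying assignment with probability $\Omega(1/k)$.*

We also use the existence of smooth, strong, canonical probabilistically checkable proofs.

**Theorem 2.2** (Paradise [16]). *There is a constant $\alpha>0$ and a polynomial-time verifier that, given a formula $\Phi$, uses $O(\log|\Phi|)$ random bits and makes $O(1)$ nonadaptive queries to a binary proof of polynomial length, such that:*

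1. *All positions of the proof are queried with the same probability.*
2. *Each satisfying assignment has a canonical proof, which is always accepted.*
3. *Every string is rejected with probability at least $\alpha$ times its relative Hamming distance from the nearest canonical proof. This distance is taken to be 1 if $\Phi$ is unsatisfiable.*

## 3 Fast Non-imitative Algorithms

We borrow the plan of Balliu et al. [3]: improve the state inside random clusters, and demand a larger gain per flipped neuron in each successive phase. What is new is a short analysis by a single potential, and a clustering that adapts to the loads.

For $\mu\ge0$, let

$$g_\mu(x)=H(x)-\min_z\,[H(z)+\mu\, d(x,z)]\ \ge 0 .$$

This is the largest profit available from $x$ when each flip is charged $\mu$. If $x$ is not stable, then $g_1(x)\ge1$.

**Lemma 3.1** *Let $x$ be a state, $\mu\ge0$ and $\delta>0$. Let $Z$ be a random set of neurons with $\Pr[v\in Z]\le\delta/(2c_v)$ for every $v$. Let $y$ minimize $H(y)+(\mu+2\delta)d(x,y)$ among the states that agree with $x$ on $Z$. Then*

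$$\mathbb E\,g_{\mu+3\delta}(y)\le g_\mu(x)/2 .$$

PROOF: Put $\nu=\mu+2\delta$, and let $z^*$ attain $A=\min_z[H(z)+(\nu+\delta)d(x,z)]$. Reset $z^*$ to $x$ on $Z$. This does not increase the distance from $x$, and in expectation it raises the energy by at most $\delta\,d(x,z^*)$. The result is a candidate for $y$, so

$$\mathbb E\,[H(y)+\nu\, d(x,y)]\le A .$$

By the triangle inequality, every $z$ satisfies $H(z)+(\nu+\delta)d(y,z)\ge A-(\nu+\delta)d(x,y)$. Hence

$$\mathbb E\,g_{\nu+\delta}(y)\le \mathbb E\,[H(y)+(\nu+\delta)d(x,y)]-A\le\delta\,\mathbb E\,d(x,y).$$

Finally, $x$ is itself a candidate for $y$. Therefore $2\delta\,d(x,y)\le H(x)-H(y)-\mu\,d(x,y)\le g_\mu(x)$. □

**Theorem 3.2** *Fix an integer $W\ge1$. In networks of degree at most $\Delta$ whose weights and biases have magnitude at most $W$, a distributed algorithm finds a stable state with probability $1-O(1/n)$ in*

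$$O(\min\{\Delta\log^3n,\ \sqrt n\log^2n\})$$

*rounds. If NP = RP, the algorithm can be made efficient.*

PROOF: Let $k=\lceil\log_2(2Wn^3)\rceil$ and $\delta=1/(3k)$. Start from any state, and apply Lemma 3.1 in $k$ phases, with $\mu=0,3\delta,6\delta,\dots$. Initially $g_0\le2Wn^2$, so at the end $\mathbb E\,g_1\le1/n$. The final state is therefore stable with probability at least $1-1/n$. It remains to implement a phase.

*Choosing $Z$.* Give edge $uv$ length $1/\min\{c_u,c_v\}$, and let $\ell$ be the shortest-path distance for these lengths. We cluster by the exponential shifts of Miller, Peng, and Xu [14]. Each $u$ draws an independent exponential variable $\xi_u$ of rate $\beta=\delta/6$. Each $v$ joins the cluster of the center $u$ that maximizes $\xi_u-\ell(u,v)$. Put $v$ in $Z$ if it has a neighbor of load at least $c_v$ in another cluster.

Every neighbor of load at least $c_v$ is within $\ell$-distance $1/c_v$ of $v$. So $v\in Z$ only if the two largest values of $\xi_u-\ell(u,v)$ differ by at most $2/c_v$. By memorylessness (see [14]), this has probability at most $2\beta/c_v$, which meets the requirement of Lemma 3.1.

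Every edge between two clusters has an end in $Z$. The minimization therefore splits into independent problems, one per cluster. Each center collects its problem, solves it, and distributes the answer.

*Counting rounds.* With probability $1-O(1/n)$, all shifts in all phases are at most some $D=O(\beta^{-1}\log n)=O(\log^2n)$. Each neuron is then within $\ell$-distance $D$ of its center.

Let $P$ be a path of length at most $D$ from $u$ to $v$, and let $r$ be the ordinary graph distance between $u$ and $v$. Loads are at most $W(\Delta+1)$, so $r=O(\Delta D)$. For a second bound, choose for each $j$ with $0\le3j<r$ a vertex $v_j$ of $P$ at graph distance $3j$ from $u$. These vertices have disjoint closed neighborhoods, so $\sum_j c_{v_j}\le Wn$. The edge of $P$ that leaves $v_j$ has length at least $1/c_{v_j}$, so $\sum_j1/c_{v_j}\le D$. The Cauchy–Schwarz inequality gives $r\le3\sqrt{WnD}$.

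The same bounds apply to every prefix of $P$. Hence a phase, including the computation of the clusters, takes $O(\min\{\Delta D,\sqrt{nD}\})$ rounds. Multiplying by $k$ gives the stated bound.

*Local computation.* Computing the shifts to $O(\log n)$ bits changes the outcome with probability $O(1/n)$, by the same estimate on the two largest values. Everything else takes polynomial time except the minimization in a cluster. That is solvable in polynomial time with an NP oracle. If NP = RP, it is solvable in randomized polynomial time with exponentially small error. □

Together with the lower bound of [3], this shows that the round complexity of locally optimal cut with unlimited local computation is $\min\{\Delta,\sqrt n\}$, up to a factor of $O(\log^3n)$.

For some interconnection graphs the NP oracle can be avoided. Call a class of graphs *thin* if a polynomial-time algorithm, given an induced subgraph of a member and an integer $q\ge2$, partitions its vertices into $q$ sets so that deleting any one set leaves treewidth $O(q)$. Planar graphs are thin (Baker [2]), and so is every class that excludes a fixed minor (Demaine, Hajiaghayi, and Kawarabayashi [8]).

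Two of the hard classes in [17], the 8-neighbor mesh and the dual of the knight's graph, are also thin when vertices carry their board coordinates. Divide the board into vertical strips of a suitable constant width, and group the strips by their index modulo $q$.

**Theorem 3.3** *For networks of bounded load on a thin class of graphs, and in particular for planar networks of bounded load, an efficient distributed algorithm finds a stable state with probability $1-O(1/n)$ in $O(\log^3n)$ rounds.*

PROOF: In each phase above, let each center partition its cluster into $q=\lceil c/\beta\rceil=O(\log n)$ sets as in the definition, and add a uniformly random one to $Z$. Now $\Pr[v\in Z]\le3\beta/c_v=\delta/(2c_v)$, so Lemma 3.1 still applies.

The remaining neurons of a cluster induce a graph of treewidth $O(\log n)$. A tree decomposition of width $O(\log n)$ can be found in polynomial time (Robertson and Seymour [18]). The objective is a sum of terms on vertices and edges, so dynamic programming minimizes it in polynomial time. □

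## 4 NP-hardness Results

The idea of the lower bound is to build a long network that copies the solution of a hard problem from one end to the other. The network can be built without knowing the solution. If the solution is written into the biases at the near end, then every stable state displays it at the far end. Processors at the far end have no time to learn what was written, so they must solve the hard problem themselves.

A state $s$ is *$\rho$-rigid* if $H(x)\ge H(s)+2\rho\,d(x,s)$ for every state $x$. A network with a rigid state may still have many other stable states. We remove them by joining copies of the network in a chain.

Given an integer $c\ge1$ and $\rho>0$, choose in turn a positive integer $L$, a real $\lambda\in(0,1)$, and an integer $R\ge L$, so that with $K=2L+1$,

$$K\rho\ge c+3,\qquad Kc(1-\lambda^L)\le\tfrac12,\qquad 4cK\lambda^R\le1. \tag{1}$$

In particular $\lambda^L\ge1/2$. Let $B$ be a network of load at most $c$, let $a$ be one of its states, and let $T\ge2$. The *chain* $C(B,T,a)$ is defined as follows. Take a neuron $(v,t)$ for each neuron $v$ of $B$ and each *layer* $t$ with $1-R\le t\le T$.

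- Give $(v,t)$ bias $Kh_v$.
- For each edge $uv$ of $B$, join $(u,t)$ to $(v,t')$ with weight $w_{uv}$ whenever $|t-t'|\le L$.
- Join $(v,t)$ to $(v,t')$ with weight $2c$ whenever $1\le|t-t'|\le R$.

Then fix each $(v,t)$ with $t\le0$ in state $a_v$, add its contribution to the biases of its neighbors, and delete it. The chain has load at most $c(K+4R)$, whatever its length. Only the biases in layers $1,\dots,R$ depend on $a$.

This construction is a form of *spatial coupling*, known from coding theory (Kudekar, Richardson, and Urbanke [12]) and from mean-field spin systems (Hassani, Macris, and Urbanke [10]). The proof below is inspired by the shift argument of Yedla et al. [21]. Those works concern random ensembles and their limiting equations, whereas we need a statement about every stable state for an arbitrary rigid $B$.

We prove it for a relaxed kind of stability. A vector $m\in[-1,1]^V$ is *quasi-stable* if $f_v(m)\ge1$ implies $m_v=1$, and $f_v(m)\le-1$ implies $m_v=-1$. Every stable state is quasi-stable.

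**Lemma 4.1** *If $s$ is a $\rho$-rigid state of $B$, then every quasi-stable vector of $C(B,T,s)$ equals $s$ in every layer.*

PROOF: Replace $h_v$ by $s_vh_v$, replace $w_{uv}$ by $s_us_vw_{uv}$, and multiply the state of each $(v,t)$ by $s_v$. We may thus assume that all $s_v=1$. Rigidity then says that for every set $U$ of neurons of $B$,

$$\sum_{v\in U}h_v+\sum_{u\in U,\,v\notin U}w_{uv}\ge\rho|U| .$$

Integrating over the level sets of a nonnegative vector $p$ gives

$$\sum_vh_vp_v+\sum_{\{u,v\}}w_{uv}|p_u-p_v|\ge\rho\sum_vp_v. \tag{2}$$

Let $m$ be quasi-stable, with entries $m_v(t)$. Let $\tau_v$ be the first layer in which $m_v(t)\ne1$, or $\infty$ if there is none. Put $p_v=\lambda^{\tau_v}$, with $\lambda^\infty=0$, and $P=\sum_vp_v$. Suppose for a contradiction that $P>0$. We show that the fields at the neurons $(v,\tau_v)$, weighted by $p_v$, have average at least 1.

Extend $m$ by setting $m_v(t)=1$ for $t\le0$. For $t>T$, set $m_v(t)=-1$ if $\tau_v$ is finite, and $m_v(t)=1$ otherwise. For finite $\tau_v$ define

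$$F_v=Kh_v+\sum_uw_{uv}\sum_{|j|\le L}m_u(\tau_v+j)+2c\sum_{j=1}^R\big(1+m_v(\tau_v+j)\big).$$

This is the field at $(v,\tau_v)$, plus terms from the layers beyond $T$. Each such layer that occurs contributes at most $c-2c<0$. So the true field is at least $F_v$.

Let $e_u(t)=1+m_u(t)\in[0,2]$ for $t>\tau_u$, and $e_u(t)=0$ otherwise. Then $m_u(t)=\operatorname{sign}(\tau_u-t)+e_u(t)$, apart from an error of at most 1 at $t=\tau_u$. Define

$$\psi(i)=\sum_{|j|\le L}\operatorname{sign}(i-j),\qquad S_v=\sum_{j=1}^Re_v(\tau_v+j),\qquad D_{uv}=\sum_{|j|\le L}e_u(\tau_v+j),$$

with $\psi(\infty)=K$, and $S_v=0$ if $\tau_v=\infty$. Then

$$F_v\ge\Big[Kh_v+\sum_uw_{uv}\psi(\tau_u-\tau_v)\Big]-c-\sum_u|w_{uv}|D_{uv}+2cS_v. \tag{3}$$

Multiply (3) by $p_v$ and sum over the $v$ with finite $\tau_v$. Two terms need estimates.

*The bracket.* The function $\psi$ is odd, satisfies $0\le\psi(i)\le K$ for $i\ge0$, and equals $K$ for $i>L$. An edge $uv$ with $\tau_v\le\tau_u$ and $\tau_v$ finite therefore contributes

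$$w_{uv}(p_v-p_u)\psi(\tau_u-\tau_v).$$

This equals $Kw_{uv}|p_u-p_v|$ when $\tau_u-\tau_v>L$. Otherwise it differs from that value by at most $K|w_{uv}|(1-\lambda^L)p_v$. By (2) and (1), the brackets contribute at least $(K\rho-\frac12)P$.

*The terms $D_{uv}$.* Every layer $t$ in the sum $D_{uv}$ has $t\le\tau_v+L$, and hence $p_v\le2\lambda^t$. Separating the layers with $t\le\tau_u+R$ from the at most $K$ others gives

$$p_vD_{uv}\le2p_u(S_u+2K\lambda^R).$$

By (1), it follows that

$$\sum_{v}\sum_u p_v|w_{uv}|D_{uv}\le2c\sum_up_uS_u+P .$$

The sum on the right cancels the contribution of the last term of (3).

Altogether, $\sum_vp_vF_v\ge(K\rho-\frac12-c-1)P\ge P$. Some neuron $(v,\tau_v)$ thus has field at least 1. Quasi-stability gives $m_v(\tau_v)=1$, contrary to the definition of $\tau_v$. □

Rigid states are hard to find. The next lemma is the Hopfield form of a consequence that Paradise [16] draws for 3CNF formulas. It uses the expander replacement of Papadimitriou and Yannakakis [15].

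**Lemma 4.2** *There are constants $c$ and $\rho>0$, and a polynomial-time algorithm that maps a formula $\Phi$ to a network $B$ of load at most $c$ and an integer $H_0$, with the following properties. If $\Phi$ is unsatisfiable, every state of $B$ has energy greater than $H_0$. If $\Phi$ has exactly one satisfying assignment, $B$ has a $\rho$-rigid state of energy $H_0$.*

PROOF: Suppose the verifier of Theorem 2.2 has $M$ random strings. For each random string, make a private copy of every position it queries, and constrain these copies to make the verifier accept. There are $O(M)$ copies, and all positions have equally many. Connect the copies of each position by equality constraints along a bounded-degree graph with edge expansion bounded below by a positive constant. Every constraint has bounded arity, and every copy is in boundedly many constraints. If $\Phi$ is unsatisfiable, so is this system.

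Suppose $\Phi$ has exactly one satisfying assignment, with canonical proof $\pi^*$. Take an assignment to the copies that violates $j$ constraints, and let $\pi$ give each position the majority value of its copies. By expansion, $O(j)$ copies disagree with $\pi$. Hence $\pi$ is rejected on $O(j)$ random strings, and its relative distance from $\pi^*$ is $O(j/M)$. It follows that only $O(j)$ copies disagree with $\pi^*$.

Now consider one constraint, on a tuple $z$ of bits. Introduce a new bit $y_\omega$ for each tuple $\omega$ that satisfies it, and form the penalty

$$1-\sum_\omega y_\omega\,\big(1-2d(z,\omega)\big).$$

This is a multilinear quadratic polynomial with nonnegative integer values. It vanishes exactly when $z$ satisfies the constraint and $y$ is the indicator vector of $z$. Let $\Pi$ be the sum of all penalties.

If $\Phi$ is unsatisfiable, $\Pi$ is always positive. In the uniquely satisfiable case, $\pi^*$ determines a zero $s$ of $\Pi$. An assignment with $\Pi=j$ violates at most $j$ constraints, so it has $O(j)$ wrong copies. A bit $y_\omega$ can be wrong only if its constraint has positive penalty or contains a wrong copy. The assignment is therefore within distance $O(j)$ of $s$.

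Substitute $(1+x_v)/2$ for each bit. Then $4\Pi=H-H_0$ for an integer $H_0$ and the energy $H$ of a network of bounded load. □

These two lemmas already give lower bounds for networks with biases. To reach unweighted graphs we need one more. The difficulty is that a cut has no preferred sign, and distant parts of a graph need not agree on one. We let each neuron choose its own sign, and make the connections adapt to the choices.

**Lemma 4.3** *For every $c$, a network of load at most $c$ without isolated neurons can be transformed in polynomial time into a simple unweighted graph $G$ of bounded degree, with the following properties. All bounds depend only on $c$.*

1. *Each vertex of $G$ belongs to one neuron, and each neuron owns boundedly many vertices. Adjacent vertices belong to equal or adjacent neurons.*
2. *Changing the bias of $v$ changes only edges between vertices of $v$.*
3. *Each neuron owns two designated vertices. Every locally optimal cut of $G$ determines a quasi-stable vector $m$ such that, whenever $m_v=\pm1$, the product of the states of the designated vertices of $v$ is $m_v$.*

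PROOF: In a locally optimal cut, a vertex whose neighbors' states have a nonzero sum takes the opposite sign. Let $M$ be a large constant, fixed at the end. We use three kinds of components.

*Anchors.* Each neuron $v$ has a complete bipartite graph with $N$ vertices on each side, where $N\ge9$ is an odd constant. At most a third of each side will have outside edges, one per vertex.

The states on the second side have a nonzero sum. All vertices of the first side without outside edges therefore have a common state $r_v$. The first side then has a sum of sign $r_v$ and magnitude at least 3. This forces the whole second side to $-r_v$, and hence the whole first side to $r_v$.

For any integer $i$, we can thus add $ir_v$ to the neighbor sum of an outside vertex, by joining it to $|i|$ unused vertices on the appropriate side.

*Banks.* A bank for an edge $uv$ is an independent set of $2M$ vertices. All of them are joined to the same set of other vertices, called the *feed*. Let $S$ be the sum of the states of the feed, and $Y$ that of the bank. We prescribe two slopes $\kappa_+,\kappa_-\in(0,1]$, and write $\kappa$ for the one indexed by the sign of $r_ur_v$.

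For each $j=1,\dots,M$, two vertices of the bank receive from the anchors the opposite inputs

$$\pm\big(\lceil j/\kappa_+\rceil(r_u+r_v)+\lceil j/\kappa_-\rceil(r_u-r_v)\big).$$

These equal $\pm\theta_j$, where $\theta_j=2\lceil j/\kappa\rceil$. The pair contributes $-2\operatorname{sign}S$ to $Y$ if $|S|>\theta_j$, contributes 0 if $|S|<\theta_j$, and contributes one of these two values at equality. Since $2j/\kappa\le\theta_j<2j/\kappa+2$,

$$|Y+\kappa S|\le4\qquad\text{whenever }\kappa|S|\le2M. \tag{4}$$

*Cliques.* Each neuron $v$ has a clique $Q_v$ of $M$ vertices, with state sum $X_v$. Define $m_v=r_vX_v/M$. The designated vertices are one vertex of $Q_v$ and one from the first side of the anchor.

We now connect the cliques. Put

$$\sigma=\frac1{4c},\qquad \gamma_1=\frac{\sigma}{1-\sigma^2},\qquad \gamma_2=\frac{\sigma^2}{1-\sigma^2},\qquad \eta=\frac{\gamma_2}{2c}.$$

Each edge $uv$ gets five banks, assigned to either of its ends. They are the three below, together with $A_v$ and $J_v$, defined symmetrically.

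| Bank | Feed | Slope |
|---|---|---|
| $A_u$ | $Q_u\cup A_v$ | $\sigma$ |
| $I$ | $Q_u\cup Q_v$ | $\kappa_I=\gamma_2+\eta w_{uv}r_ur_v$ |
| $J_u$ | $Q_u$ | $1/\deg(u)-\gamma_1-\kappa_I$ |

We have $\deg(u)\le c$, $\gamma_1\le4/(15c)$ and $0<\kappa_I\le1/(10c)$. So all slopes lie in $(0,1]$, and the condition in (4) holds for every bank. Solving the two instances of (4) for $A_u$ and $A_v$ shows that the state sum of $A_u$ is $-\gamma_1X_u+\gamma_2X_v+O(1)$. The three banks adjacent to $Q_u$ therefore have total state sum

$$-\frac{X_u}{\deg(u)}-\eta\,w_{uv}r_ur_vX_v+O(1),$$

where the error is bounded by an absolute constant.

Finally, give every vertex of $Q_u$ the input $-\eta Mh_ur_u$ from its anchor, using anchor vertices reserved for this purpose. The rest of the clique contributes $X_u\pm1$ to the neighbor sum of that vertex. The terms in $X_u$ cancel, and the whole neighbor sum is

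$$-\eta M\,r_u\,f_u(m)+O(c).$$

Choose $M$ so that $\eta M$ is an integer larger than this error, and then choose $N$ large enough for all the anchor edges. If $f_u(m)\ge1$, every vertex of $Q_u$ has state $r_u$, so $m_u=1$. The case $f_u(m)\le-1$ is symmetric. This proves property 3. Properties 1 and 2 hold by construction. □

We can now prove the main theorem.

**Theorem 4.4** *There are constants $\Delta_0$ and $a_0$ with the following property. Suppose an efficient distributed algorithm finds a locally optimal cut, with probability at least $2/3$, in $r(n)$ rounds on every $n$-vertex graph of degree at most $\Delta_0$.*

1. *If $r(n)=O(n^{1-\varepsilon})$ for some $\varepsilon>0$, then NP = RP.*
2. *If $r(n)=O(n/\log^{a_0}n)$, then 3SAT on $k$ variables has a randomized algorithm with running time $2^{O(\sqrt k)}$, contrary to the randomized exponential time hypothesis.*

PROOF: By Theorem 2.1, it suffices to distinguish unsatisfiable formulas from uniquely satisfiable ones, never accepting the former. Given $\Phi$, construct $B$ and $H_0$ by Lemma 4.2, and let $b$ be the number of neurons of $B$. For a state $a$ of $B$, let $G_a$ be the graph that Lemma 4.3 makes from $C(B,T,a)$.

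The graphs $G_a$ have degree at most an absolute constant $\Delta_0$. They share a vertex set of size $n=\Theta(bT)$, on which we fix identifiers. They differ only in edges within the first $R$ layers, and every edge joins layers at most $R$ apart. From any assignment to the vertices we can *read* a state of $B$ in each layer, by multiplying the states of the designated vertices.

Suppose that $T$ can be chosen so that

$$r(n)<T/R-2. \tag{5}$$

Simulate the distributed algorithm on $G_{\mathbf 1}$, where $\mathbf 1$ is the all-ones state. Read a state $x$ in layer $T$, and accept if $H(x)=H_0$. The simulation takes time polynomial in $n$, and an unsatisfiable formula is never accepted.

Let $\Phi$ be uniquely satisfiable, and let $s$ be the rigid state of $B$. By Lemmas 4.3 and 4.1, every locally optimal cut of $G_s$ reads $s$ in layer $T$. On $G_s$ the algorithm therefore produces that reading with probability at least $2/3$. By (5), its outputs in layer $T$ have the same distribution on $G_{\mathbf 1}$ as on $G_s$. So the simulation accepts with probability at least $2/3$.

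For part 1, we have $r(n)=O(bT^{1-\varepsilon})$. Then (5) holds when $T$ is a large constant multiple of $\lceil b^{1/\varepsilon}\rceil$, and $n$ is polynomial in $|\Phi|$.

For part 2, start from a 3CNF formula on $k$ variables without repeated clauses. Then $b=O(k^{a_1})$ for an absolute constant $a_1$. Take $a_0=2a_1+1$ and $T=2^{\lceil\sqrt k\rceil}$. Now $r(n)=O(bT/k^{a_0/2})=o(T)$, so (5) holds for large $k$, and $n=2^{O(\sqrt k)}$. □

Theorems 3.2 and 4.4 leave nothing in between. For each fixed degree bound of at least $\Delta_0$, efficient algorithms either find locally optimal cuts in $O(\log^3n)$ rounds, or cannot do so in $O(n^{1-\varepsilon})$ rounds for any $\varepsilon>0$. The first case occurs exactly when NP = RP.

We finish with networks that change. A *repair algorithm* receives a network and then a sequence of updates, fixed in advance. Each update changes one weight or bias, possibly from or to zero, and respects the bound on the load. The algorithm must hold a stable state initially and after every update, and may spend polynomial time on each of these steps. Its *recourse* is at most $r$ if, for every update of every sequence, the expected number of neurons whose state changes is at most $r$. This per-update expectation is the kind of guarantee studied by Bernstein, Forster, and Henzinger [6].

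Amortized bounds are easy to obtain. For cuts, starting from the empty graph, an update creates at most one uncut edge and each flip reduces their number. Imitation thus makes at most one flip per update on average.

**Theorem 4.5** *If NP = RP, networks of bounded load have a repair algorithm with recourse $O(\log^2n)$. If NP ≠ RP, no repair algorithm has recourse $O(n^{1-\varepsilon})$ for any $\varepsilon>0$, even for locally optimal cuts under edge insertions and deletions in graphs of degree at most $\Delta_0$.*

PROOF: *Lower bound.* Use the graphs of Theorem 4.4. Give the algorithm $G_{\mathbf 1}$, and accept $\Phi$ if some layer of its initial cut reads a state of energy $H_0$. An unsatisfiable formula is never accepted.

If $\Phi$ is uniquely satisfiable, consider the $O(b)$ updates that turn $G_{\mathbf 1}$ into $G_s$, with deletions first. They would change $O(bn^{1-\varepsilon})$ vertices in expectation. This is at most $T/3$ when $T$ is a large constant multiple of $\lceil b^{2/\varepsilon}\rceil$. By Markov's inequality, with probability at least $2/3$ some layer would be untouched. After the updates every layer reads $s$, so that layer read $s$ from the start. Theorem 2.1 now gives NP = RP.

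*Upper bound.* We rebuild at geometrically spaced intervals, in the manner of Bentley and Saxe [4], with a random offset. Let $k=\lceil\log_2n\rceil$ and $\mu_i=1-i/k$. Keep states $x^0,\dots,x^k$, and output $x^0$.

To *refresh* level $k$, let $x^k$ minimize the current energy. To refresh level $i<k$, let $x^i$ minimize $H(y)+\mu_id(y,x^{i+1})$. Refresh all levels initially, and choose $o$ uniformly from $\{0,\dots,2^k-1\}$. After update $t$, refresh every level $i$ for which $2^i$ divides $t+o$. Levels are always refreshed from the highest down.

Just after level $i$ is refreshed, $g_{\mu_i}(x^i)=0$ by the triangle inequality. In particular $x^0$ is always stable. An update changes each energy by at most $2c$, so $g_{\mu_i}(x^i)\le4c\,2^i$ at all times. As in the last step of Lemma 3.1, refreshing level $i<k$ gives

$$d(x^i,x^{i+1})\le k\,g_{\mu_{i+1}}(x^{i+1})\le8ck\,2^i .$$

This bound persists, because level $i$ is refreshed whenever level $i+1$ is.

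Suppose the highest level refreshed by an update is $i$, an event of probability at most $2^{-i}$. If $i<k$, the old and new outputs are both within $O(ck2^i)$ of the unchanged state $x^{i+1}$. If $i=k$, they differ in at most $n\le2^k$ places. Summing over $i$ gives expected change $O(ck^2)$.

If NP = RP, each refresh can be done in randomized polynomial time with exponentially small error. The bound for one update depends on at most $2(k+1)$ refreshes, so errors add $o(1)$ to the expectation. To keep the output stable even after an error, output the state that imitation reaches from $x^0$. □

## Conclusion

Can networks of conventional computers outrun Hopfield networks of bounded load? On planar and other thin graphs they can, by an exponential margin in the worst case. On general graphs of sufficiently large constant degree they can gain a polynomial factor exactly when NP = RP. If NP ≠ RP, threshold neurons are within a factor $n^{\varepsilon}$ of the best worst-case round count that polynomial-time processors can achieve on the same connections.

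The constant $\Delta_0$ is very large, and the least degree at which Theorem 4.4 holds remains open. The lower bound also depends on communication following the connections of the network, so it says nothing about shared-memory computers or about networks of small diameter such as the hypercube.

## References

[1] E. Aldema Tshuva and R. Oshman. On polynomial time local decision. *OPODIS*, 2023.

[2] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 1994.

[3] A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid, and J. Suomela. Distributed algorithms for potential problems. arXiv:2507.12038.

[4] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms* 1, 1980.

[5] A. Bernstein, S. Bhattacharya, N. Fischer, P. Kiss, and T. Saranurak. Separations between oblivious and adaptive adversaries for natural dynamic graph problems. arXiv:2510.20341.

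[6] A. Bernstein, S. Forster, and M. Henzinger. A deamortization approach for dynamic spanner and dynamic maximal matching. *SODA*, 2019.

[7] A. Cruciani, A. Das, M. Equi, H. Lievonen, D. Luong-Le, A. Modanese, and J. Suomela. Is a LOCAL algorithm computable? arXiv:2602.21022.

[8] E. D. Demaine, M. Hajiaghayi, and K. Kawarabayashi. Algorithmic graph minor theory: Decomposition, approximation, and coloring. *FOCS*, 2005.

[9] L. Feuilloley, S. Paul, and A. Paz. Polynomial time local decision revisited. arXiv:2603.29477.

[10] S. H. Hassani, N. Macris, and R. Urbanke. Chains of mean-field models. *J. Stat. Mech.*, 2012.

[11] J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *Proc. Natl. Acad. Sci.* 79, 1982.

[12] S. Kudekar, T. Richardson, and R. Urbanke. Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC. *IEEE Trans. Inform. Theory* 57, 2011.

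[13] N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.* 21, 1992.

[14] G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

[15] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43, 1991.

[16] O. Paradise. Smooth and strong PCPs. *ITCS*, 2020. Full version: ECCC TR19-023.

[17] I. Parberry and H.-L. Tseng. Are Hopfield networks faster than conventional computers? *Advances in Neural Information Processing Systems* 9, 239–245, 1996.

[18] N. Robertson and P. D. Seymour. Graph minors XIII: The disjoint paths problem. *J. Combin. Theory Ser. B* 63, 1995.

[19] A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.* 20, 1991.

[20] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47, 1986.

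[21] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. *IEEE Trans. Inform. Theory* 60, 2014.
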